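# The optimal regret bound for high dimensional Bayesian optimization with general kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast must the regret of Bayesian optimization grow with the horizon $T$, the information gain $\gamma_T$ and the dimension $d$? The MCMC-BO paper states the bound $\tilde O(\gamma_T\sqrt{dT})$, and the best published bound for general Lipschitz kernels is $O(\sqrt{dT\gamma_T\log T})$. We determine the best possible general bound up to an absolute constant. In terms of these three parameters, and for $3\le\gamma_T\le T^{1/5}$, it is
$$\Theta\Big(\sqrt{T\gamma_T\,h/\log h}\Big),\qquad h=\min\{d\log T,\ \gamma_T/\log\gamma_T\}.$$
When $\gamma_t=O(t^\alpha)$, the factor $(d\log T)^{1/2}$ falls to $(d\log T)^{(1-\alpha)/2}$, and a single fixed kernel shows that this exponent is optimal. The upper bounds follow from one theorem for all continuous kernels. We also obtain the exact order of the worst-case regret for linear bandits with any fixed number of arms.

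## Introduction

Bayesian optimization (BO) maximizes an unknown function from noisy evaluations, using a Gaussian process (GP) as a surrogate. In high dimension it must choose among exponentially many candidate points. Regret analyses usually pay for this with a union bound over the candidates, which produces a factor $\sqrt{d\log T}$.

MCMC-BO (Anonymous n.d.; see also Yi et al. 2024) moves a small batch of points by a Markov chain and never stores the candidates. Its main result, Theorem 4, states regret $\tilde O(\gamma_T\sqrt{dT})$. Elimination methods do better. Ma and Scarlett (2026) place the minimax regret of every nonconstant Hölder kernel between the orders $\sqrt{T\gamma_T/\log T}$ and $\sqrt{T\gamma_T\log T}$. The second logarithm is that of a grid size, so it becomes $d\log T$ when the dimension is tracked. What remains open is therefore the dependence on $d$ and $\log T$.

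We remove the need for all estimates to be accurate at once. Our algorithm lets some poor candidates survive. It evaluates distinct points with equal weight, which keeps the total cost of those survivors small, and it measures the elimination threshold separately.

**Contributions.** 1) We prove a regret bound for every continuous kernel, in expectation and with high probability, with no hidden logarithms. 2) We show that at every kernel and horizon, no general bound based on continuity moduli and information gain can improve the expected regret bound by more than a constant. 3) We construct kernels, some of them stationary, whose minimax regret is not $O(\sqrt{T\gamma_T})$. The exact rate that Ma and Scarlett prove for several standard kernels thus fails in general.

## Related Work

GP-UCB and GP Thompson sampling have regret $\tilde O(\gamma_T\sqrt T)$ and $\tilde O(\gamma_T\sqrt{dT})$ respectively (Srinivas et al. 2010; Chowdhury and Gopalan 2017). Valko et al. (2013) reached $\sqrt{T\gamma_T}$ up to logarithms of the horizon and of the number of candidates. The upper bound of Ma and Scarlett (2026) builds on the elimination method of Camilleri, Katz-Samuels, and Jamieson (2021), which is the closest algorithm to ours. That method has a free regularization parameter, and Whitehouse, Wu, and Ramdas (2023) showed the benefit of enlarging this parameter. Part of our gain has the same origin. Takemori and Sato (2021) reduce kernel bandits to linear ones by approximation theory.

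Other work avoids union bounds for independent arms. We borrow median elimination from Even-Dar, Mannor, and Mansour (2006), and confidence levels that depend on the scale from Audibert and Bubeck (2009) and Auer and Ortner (2010). A logarithm of a ratio like ours appears for bandits with expert advice (Kale 2014). For particular action sets, Gaussian widths and adaptive screening can beat bounds based on counting (Wagenmaker, Katz-Samuels, and Jamieson 2021; Maiti, Xu, and Jamieson 2026). Those results are incomparable with ours. We claim no novelty for using a shortlist to identify a good arm. Our task is to control the cumulative cost of the arms that survive by mistake.

Our design step is a local search on determinants, as in Bhaskara, Mahabadi, and Vakilian (2023). Evaluating a few points many times follows Calandriello et al. (2022). The lower bound combines Fano's inequality, the standard product construction for linear bandits (Lattimore and Szepesvári 2020), and mutually unbiased bases (Wootters and Fields 1989).

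## Methods

Let $X\subset[0,1]^d$ be compact, and let $k$ be a continuous kernel with $k(x,x)\le1$ and feature map $\phi(x)=k(x,\cdot)$. We observe $y_t=f(x_t)+\xi_t$, where $\|f\|_k\le1$ and $\xi_t$ is conditionally $1$-sub-Gaussian. A norm bound $B$ and noise level $R$ reduce to this case on dividing by $\max\{B,R\}$.

The regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. We write $\mathcal R_T(k)$ for the minimax expected regret under standard Gaussian noise. The kernel is *$L$-Lipschitz* if $\|\phi(x)-\phi(x')\|\le L\|x-x'\|_1$, as holds under the assumptions of the MCMC-BO paper. The letters $c,C$ denote positive absolute constants that may change from line to line.

### Gaussian Process

Write $K_Z$ for the Gram matrix of a list $Z$, and $\gamma_t=\max_{|Z|=t}\frac12\log\det(I+K_Z)$, with repetitions allowed. Under a working noise variance $\eta^2$, the posterior mean at $x$ gives the observations the weights $w(x)=(K_Z+\eta^2I)^{-1}k_Z(x)$. The posterior variance is
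$$\sigma_Z^2(x)=\min_w\Big\{\eta^2\|w\|^2+\Big\|\phi(x)-\sum_{z\in Z}w_z\phi(z)\Big\|^2\Big\},\tag{1}$$
and $w(x)$ attains the minimum.

### Markov Chain on the Posterior Variance Ratio

MCMC-BO accepts a move according to the posterior odds that the new point beats the old one. Odds alone cannot give a general guarantee. Take $f(x)=(1-16\|x-x_0\|_2^2)_+^2$, with $x_0$ the center of the cube, and $k(x,x')=f(x)f(x')$. Then $L\le8$ and $\gamma_T=\frac12\log(1+T)$. Until a query hits the support of $f$, all odds equal one. A chain with symmetric proposals, started uniformly or run to stationarity, then gives uniform queries. Hence $R_T=T$ with probability at least $1-T2^{-d}$. We therefore change the rule, and use no result of that paper.

The state of our chain is a subset $Z$ of a finite set $A$, with weight
$$\Psi(Z)=2^{-|Z|}\det(I+K_Z/\eta^2),\qquad \frac{\Psi(Z\cup\{x\})}{\Psi(Z)}=\frac{1+\sigma_Z^2(x)/\eta^2}{2}\quad(x\notin Z).$$
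The chain starts from $\emptyset$ and cycles through $A$, proposing to add or remove one point. It accepts exactly when $\Psi$ increases, so it is a Metropolis chain at zero temperature. It stops after a cycle with no acceptance. We call the final state $\mathrm{Design}(A,\eta)$.

### Elimination with a Measured Threshold

**Definition 1.** Let $M(\epsilon)$ be the least dimension of an affine subspace within distance $\epsilon$ of every $\phi(x)$. Let $N(\epsilon)$ be the least size of a set $G\subset X$ such that $\max_Gf\ge\max_Xf-\epsilon$ whenever $\|f\|_k\le1$. Put
$$H(M,N)=M\min\{M,\ \log(eN/M)\},\qquad H(0,N)=0.$$
For $\delta\in(0,1]$, the *critical radius* is
$$\epsilon_T(\delta)=\inf\big\{\epsilon>0:\ H(M(\epsilon),N(\epsilon))+M(\epsilon)\log(1/\delta)\le T\epsilon^2\big\}.\tag2$$

By the separation theorem, every $\phi(x)$ is within $\epsilon$ of the convex hull of $\phi(G)$. Thus $M(\epsilon)<N(\epsilon)$. On the region $M\le N$, the function $H$ is nondecreasing in both arguments. So the left side of the inequality in (2) is nonincreasing in $\epsilon$.

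If $\epsilon_T(\delta)=0$, then $\phi$ is constant and there is no regret. Otherwise put $\epsilon=2\epsilon_T(\delta)$ and take $M,N,G$ at this accuracy. If $M=0$ or $\epsilon>1/4$, every policy has regret at most $8T\epsilon$. In the remaining case, set the parameters as follows:

- $m$ is the power of two in $[8M,16M)$.
- $\eta_l=2^{-l}$, and $J\ge1$ is the largest integer with $\eta_J\ge2\epsilon$.
- $h_l=\min\{M,\log(eN/M)\}+\log(1/\delta)+J-l$, and $n_l=\lceil h_l/\eta_l^2\rceil$.

Then $h_l\ge1$ and $Mh_J\le T\epsilon^2$. The absolute constant $C_0$ below is fixed in Appendix A.

**Algorithm 1.** Set $A_1=G$. For levels $l=1,\dots,J$:

1. Evaluate each point of $\mathrm{Design}(A_l,\eta_l)$ exactly $n_l$ times. Let $\mu_l(x)=w(x)^\top\bar y$, where $\bar y$ is the vector of averages.
2. Let $Y_0$ consist of the $\min\{m,|A_l|\}$ points of $A_l$ with the largest $\mu_l$.
3. For $r=0,1,\dots$, evaluate each point of $Y_r$ afresh $\lceil(5/4)^r\rceil n_l$ times. If $|Y_r|=1$, call its point $c_l$ and its new average $b_l$, and go to step 4. Otherwise let $Y_{r+1}$ consist of the $\lceil|Y_r|/2\rceil$ points with the largest new averages.
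4. Set $A_{l+1}=\{c_l\}\cup\{x\in A_l:\mu_l(x)\ge b_l-2C_0\eta_l\}$.

Play $c_J$ in all remaining rounds. Stop as soon as $T$ evaluations have been made.

The analysis also applies to any set $G$ with the property in Definition 1 and any integer $M$ with $M(\epsilon)\le M\le N=|G|$, provided $Mh_J\le T\epsilon^2$. A grid can be enumerated without being stored, since membership in $A_l$ is decided by the earlier means, thresholds and winners.

## Theoretical Analysis

The analysis has three parts. We relate $M$ to the information gain, bound the regret of Algorithm 1, and construct kernels on which that bound is attained. All proofs are in the appendices.

**Lemma 1.** *If $M=M(\epsilon)\ge1$, then $\gamma_t\ge\frac M2\log\big(1+\frac{t\epsilon^2}{2M}\big)$ for every $t\ge1$.*

**Lemma 2.** *The design at level $l$ has at most $m$ points. Every $x\in A_l$ satisfies $\|w(x)\|\le1$ and $|f(x)-\sum_zw_z(x)f(z)|\le\eta_l$.*

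The next lemma replaces the usual uniform confidence bound. Part (c) allows individual points of $A_l$ to be poor.

**Lemma 3.** *Let $f_l^*=\max_{A_l}f$. There are nonnegative random variables $V_0=0,V_1,\dots,V_J$ with $\mathbb EV_l\le C\delta4^{l-J}$ such that, for $1\le l\le J$:*

*(a) $f_l^*-f_{l+1}^*\le V_l\eta_l$;*

*(b) $f_l^*-f(c_l)\le C(1+V_l)\eta_l$;*

*(c) every $Y\subset A_l$ with $|Y|\le m$ satisfies $\sum_{x\in Y}(f_l^*-f(x))\le C(1+V_{l-1})\eta_l\sqrt{m|Y|}$.*

**Theorem 1 (main theorem).** *For every continuous kernel, every $\|f\|_k\le1$ and every $\delta\in(0,1]$, Algorithm 1 satisfies*
$$\mathbb ER_T\le CT\epsilon_T(\delta),\qquad \mathbb P\big(R_T>CT\epsilon_T(\delta)\big)\le\delta .$$
*If it is restarted with horizons $1,4,16,\dots$, the same bounds hold for each $T$ without knowledge of $T$.*

**Corollary 1.** *Every continuous kernel satisfies*
$$T\epsilon_T(\delta)\le C\sqrt T\Big(\frac{\gamma_T}{\log(2+\gamma_T)}+\log\frac e\delta\Big).\tag3$$
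*If the kernel is $L$-Lipschitz with $L\ge1$, put $\Lambda=d\log(6dLT)+\log(1/\delta)$. Then for every integer $t\ge1$,*
$$T\epsilon_T(\delta)\le\sqrt T+\sqrt{\frac{2T\Lambda\,\gamma_t}{\log(1+t\Lambda/(2T))}}.\tag4$$

Bound (3) removes $\sqrt d$, the hidden logarithms and the Lipschitz assumption from the MCMC-BO rate. It also improves the GP-UCB rate by $\log\gamma_T$. Taking $t=T$ in (4) improves $\sqrt{T\gamma_T\Lambda}$ by $\sqrt{\log\Lambda}$. If $\gamma_t=O(t^\alpha)$, taking $t=\lceil T/\Lambda\rceil$ gives
$$R_T=O\big(T^{(1+\alpha)/2}\Lambda^{(1-\alpha)/2}\big),\tag5$$
which lowers the power of the dimension. For $\Lambda>T$, (5) is trivial.

The lower bounds rest on one family of vectors.

**Lemma 4.** *There is an absolute $c_0>0$ with the following property. For integers $1\le D<N$, there is a set $\mathcal V$ of at most $N$ unit vectors in $\mathbb R^D$ such that, whenever $0<a\le c_0\sqrt{H(D,N)/T}$, the following holds. Let $\theta$ be uniform on $\mathcal V$. Any learner that chooses $v_t\in\mathcal V$ and $s_t\in[0,1]$, and observes $as_t\langle v_t,\theta\rangle$ with standard Gaussian noise, satisfies*
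$$\mathbb E\sum_{t\le T}\big(a-as_t\langle v_t,\theta\rangle\big)\ge Ta/4 .$$

**Theorem 2.** *For every continuous kernel $k$ and every $T$, there is a kernel $k'\le1$ on the same domain, with feature map $\psi$, such that*
$$\|\psi(x)-\psi(x')\|\le\|\phi(x)-\phi(x')\|\ \text{ for all }x,x',\qquad\gamma_t(k')\le\gamma_t(k)\ \text{ for all }t,$$
*and $\mathcal R_T(k')\ge cT\epsilon_T(1)$. Here the critical radius is that of $k$.*

Any hypothesis that bounds the dimension, the modulus of continuity of $\phi$, or the sequence $(\gamma_t)$ passes from $k$ to $k'$. No theorem using only such hypotheses can therefore improve the expected regret in Theorem 1, with $\delta=1$, by more than a constant. The next result gives explicit cases.

**Theorem 3.**

*(a) Let $3\le\gamma\le T^{1/5}$ and $h=\min\{d\log T,\gamma/\log\gamma\}$. Over $1$-Lipschitz kernels on $[0,1]^d$ with $\gamma_T\le\gamma$,*
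$$\sup_k\mathcal R_T(k)=\Theta\big(\sqrt{T\gamma h/\log h}\big).$$

*(b) For linear bandits with $K>D$ fixed arms in the unit ball of $\mathbb R^D$ and a parameter of norm at most one, the minimax regret of the worst arm set is*
$$\Theta\Big(\min\Big\{T,\ D\sqrt T,\ \sqrt{DT\log(eK/D)}\Big\}\Big).$$

*(c) Let $0<\alpha<d/(d+2)$. There is a single $1$-Lipschitz kernel on $[0,1]^d$ with $\gamma_t\le C_\alpha t^\alpha$ for all $t$ and*
$$\mathcal R_T(k)\ge c_\alpha T^{(1+\alpha)/2}(d\log T)^{(1-\alpha)/2}\quad\text{for all }T\ge(2d)^{C_\alpha}.$$

*(d) For $d=2$ and $0<\alpha<1/3$, the two inequalities in (c) also hold for a stationary Lipschitz kernel.*

*The constants in (a) and (b) are absolute. Those in (c) and (d) depend only on $\alpha$.*

## Conclusion and Future Work

The rate $\tilde O(\gamma_T\sqrt{dT})$ can be replaced by $O(T\epsilon_T)$, and this is the best possible general bound of its kind. Three limits should be kept in mind. The guarantee is for Algorithm 1, not for the original chain. The algorithm scans its candidates, so its running time can be exponential in $d$, and we report no experiments. Optimality is over kernels with given regularity and information gain, and a particular kernel may be easier. Finding the exact minimax regret of each individual kernel remains open.

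## References

Anonymous. n.d. Improving sample efficiency of high dimensional Bayesian optimization with MCMC on approximated posterior ratio. Manuscript.

Audibert, J.-Y.; and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

Auer, P.; and Ortner, R. 2010. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61.

Bhaskara, A.; Mahabadi, S.; and Vakilian, A. 2023. Tight bounds for volumetric spanners and applications. In *NeurIPS*.

Calandriello, D.; Carratino, L.; Lazaric, A.; Valko, M.; and Rosasco, L. 2022. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. arXiv:2201.12909.

Camilleri, R.; Katz-Samuels, J.; and Jamieson, K. 2021. High-dimensional experimental design and kernel bandits. In *ICML*.

Chowdhury, S. R.; and Gopalan, A. 2017. On kernelized multi-armed bandits. In *ICML*.

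Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7.

Kale, S. 2014. Multiarmed bandits with limited expert advice. In *COLT*.

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Ma, C.; and Scarlett, J. 2026. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

Maiti, A.; Xu, Y.; and Jamieson, K. 2026. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. Preprint.

Srinivas, N.; Krause, A.; Kakade, S.; and Seeger, M. 2010. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*.

Takemori, S.; and Sato, M. 2021. Approximation theory based methods for RKHS bandits. In *ICML*.

Valko, M.; Korda, N.; Munos, R.; Flaounas, I.; and Cristianini, N. 2013. Finite-time analysis of kernelised contextual bandits. In *UAI*.

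Wagenmaker, A.; Katz-Samuels, J.; and Jamieson, K. 2021. Experimental design for regret minimization in linear bandits. In *AISTATS*.

Whitehouse, J.; Wu, Z. S.; and Ramdas, A. 2023. On the sublinear regret of GP-UCB. In *NeurIPS*.

Wootters, W. K.; and Fields, B. D. 1989. Optimal state-determination by mutually unbiased measurements. *Annals of Physics*, 191.

Yi, Z.; Wei, Y.; Cheng, C. X.; He, K.; and Sui, Y. 2024. Improving sample efficiency of high dimensional Bayesian optimization with MCMC. arXiv:2401.02650.

## Appendix A Proofs of the Upper Bounds

For the analysis, we let all $J$ levels finish, with zero noise after time $T$.

**Proof of Lemma 1.** Since $\|\phi\|\le1$ and $M\ge1$, we have $\epsilon<1$. By the definition of $M$, we can choose $x_1,\dots,x_M$ so that each $\phi(x_i)$ is farther than $\epsilon$ from the linear span of its predecessors. Query $x_i$ exactly $t_i$ times, in order. By (1), its variance given the earlier points is at least $\epsilon^2$. Hence $2\gamma_t\ge\sum_i\log(1+t_i\epsilon^2)$ whenever $\sum_it_i\le t$.

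For $t\ge M$, take $t_i=\lfloor t/M\rfloor\ge t/(2M)$. For $t<M$, query $t$ of the points once each, and use
$$t\log(1+\epsilon^2)\ge t\epsilon^2/2\ge M\log\big(1+t\epsilon^2/(2M)\big).\qquad\square$$

**Proof of Lemma 2.** Write $\eta=\eta_l\ge2\epsilon$. The chain stops because $\Psi$ strictly increases on a finite state space. Let $Z$ be its final state.

No addition is accepted, so $\sigma_Z^2(x)\le\eta^2$ on $A_l\setminus Z$. The same holds on $Z$, by taking a coordinate vector in (1). Equation (1) and $\|f\|_k\le1$ give both claims about $w(x)$.

No removal is accepted, so $\sigma_{Z\setminus\{z\}}^2(z)\ge\eta^2$ for $z\in Z$. The diagonal entry of $(I+K_Z/\eta^2)^{-1}$ at $z$ equals $(1+\sigma^2_{Z\setminus\{z\}}(z)/\eta^2)^{-1}$, which is then at most $1/2$.

The features lie within $\epsilon$ of a linear subspace of dimension at most $M+1$. So the eigenvalues $\lambda_i$ of $K_Z$ beyond the largest $M+1$ sum to at most $|Z|\epsilon^2$. Taking traces,
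$$\frac{|Z|}2\le\sum_i\frac{\lambda_i}{\lambda_i+\eta^2}\le M+1+\frac{|Z|}4 .$$
Thus $|Z|\le8M\le m$. $\square$

**Proof of Lemma 3.** For a function $g$ on a finite set $A$ and an integer $s\ge1$, define the norm
$$\|g\|_{[s]}=\max_{Y\subset A,\ |Y|\le s}\Big(\frac1s\sum_{x\in Y}g(x)^2\Big)^{1/2}.$$
We first record two facts about it.

*Concentration.* Suppose each $g(x)$ is $\sigma$-sub-Gaussian, with arbitrary dependence between points. Then $\mathbb E\exp(g(x)^2/4\sigma^2)\le\sqrt2$. Padding $Y$ with zero values and applying Jensen's inequality gives
$$\exp\big(\|g\|_{[s]}^2/4\sigma^2\big)\le1+\frac1s\sum_{x\in A}\exp\big(g(x)^2/4\sigma^2\big).$$
By Markov's inequality, with probability at least $1-e^{-v}$,
$$\|g\|_{[s]}^2\le4\sigma^2\big(\log(1+\sqrt2|A|/s)+v\big).\tag6$$
The case $|A|=s=1$ bounds $g$ at one fixed point.

*Selection.* Let $x^*$ maximize $f$ on $A$. Keeping the $s$ points with the largest $f+g$ lowers the maximum of $f$ by at most
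$$|g(x^*)|+\|g\|_{[s]}.\tag7$$
This is clear if $x^*$ is kept. Otherwise, average the inequality $f(x)+g(x)\ge f(x^*)+g(x^*)$ over the kept points.

*Errors within one level.* Condition on the history before level $l$. Fix a maximizer $x_l^*$ of $f$ on $A_l$. With the norm taken on $A_l$, define
$$U_l=\eta_l^{-1}\max\big\{|\mu_l(x_l^*)-f_l^*|,\ \|\mu_l-f\|_{[m]},\ f_l^*-f(c_l),\ |b_l-f_l^*|\big\}.$$
We claim that, for an absolute $C_1\ge1$ and all $v\ge0$,
$$\mathbb P\big(U_l>C_1\sqrt{1+v/h_l}\big)\le e^{-v}.\tag8$$

Put $\sigma=n_l^{-1/2}\le\eta_l/\sqrt{h_l}$. Let $\zeta$ be the vector of averaged noises in step 1. Each coordinate is $\sigma$-sub-Gaussian given the earlier ones. By Lemma 2, $\mu_l-f$ differs by at most $\eta_l$ from $g(x)=w(x)^\top\zeta$, and each $g(x)$ is $\sigma$-sub-Gaussian.

There are two ways to bound $\|g\|_{[m]}$. We may use (6), where $\log(1+\sqrt2N/m)\le\log(eN/M)$. Or we may use $\|g\|_{[m]}\le\|\zeta\|$ and $\mathbb E\exp(\|\zeta\|^2/4\sigma^2)\le2^{m/2}$. Choose the first if $\log(eN/M)\le M$, and the second otherwise. Also apply (6) at the point $x_l^*$. Outside an event of probability $2e^{-v-3}$, the first two terms in the maximum defining $U_l$ are at most $C\eta_l\sqrt{1+v/h_l}$. By (7), so is $f_l^*-\max_{Y_0}f$.

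In stage $r$ of step 3, the errors are conditionally $\sigma(4/5)^{r/2}$-sub-Gaussian, and at least half of the points are kept. Apply (6), with $v+r+3$ in place of $v$, to $Y_r$ and to its best point. By (7), outside an event of probability $2e^{-v-r-3}$, the maximum of $f$ drops by at most
$$C\sigma(4/5)^{r/2}\sqrt{1+r+v}.$$
If $|Y_r|=1$, the same expression bounds $|b_l-f(c_l)|$. These bounds sum to at most $C\sigma\sqrt{1+v}$. All the failure probabilities sum to less than $e^{-v}$. This proves (8).

*Conclusion.* Set $C_0=2C_1$ and $V_l=U_l\mathbf 1\{U_l>C_0\}$. Integrating (8) gives $\mathbb EV_l\le Ce^{-3h_l}\le C\delta4^{l-J}$. Part (b) follows from $U_l\le C_0+V_l$.

If $U_l\le C_0$, then $\mu_l(x_l^*)\ge b_l-2C_0\eta_l$, so $x_l^*\in A_{l+1}$. Otherwise $c_l\in A_{l+1}$ gives $f^*_{l+1}\ge f_l^*-V_l\eta_l$. This proves (a).

Every $x\in A_{l+1}$, including $c_l$, satisfies
$$0\le f_{l+1}^*-f(x)\le(U_l+2C_0)\eta_l+|\mu_l(x)-f(x)|.$$
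So $\|f_{l+1}^*-f\|_{[m]}\le(4C_0+2V_l)\eta_l$ on $A_{l+1}$. This also holds for $l=0$, because $|f|\le1$. Part (c) follows by Cauchy–Schwarz. $\square$

**Proof of Theorem 1.** Split the regret of a round in level $l$ into three nonnegative terms:
$$(\max f-f_1^*)+(f_1^*-f_l^*)+(f_l^*-f(x_t)).$$
Use $l=J$ for the final rounds that play $c_J$. By the choice of $G$ and Lemma 3(a), the first two terms contribute at most $T\epsilon+T\sum_lV_l\eta_l$ over $T$ rounds. By Lemma 3(b), the third term contributes at most $CT(1+V_J)\eta_J$ in the final rounds.

Within level $l$, apply Lemma 3(c) to the design and to each $Y_r$, noting that $|Y_r|\le m2^{-r}$. The third term contributes at most
$$C(1+V_{l-1})\eta_l\,mn_l\Big(1+\sum_{r\ge0}2(5/4)^r2^{-r/2}\Big)\le C(1+V_{l-1})\frac{Mh_l}{\eta_l}.$$
We have $h_l\le(1+J-l)h_J$, $Mh_J\le T\epsilon^2$ and $2\epsilon\le\eta_J<4\epsilon$. Hence $Mh_l/\eta_l\le T\epsilon(1+J-l)2^{l-J}$. Summing,
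$$R_T\le CT\epsilon(1+W),\qquad W=\sum_{l=1}^J2^{J-l}V_l,\qquad\mathbb EW\le C\delta.\tag9$$
Taking expectations and applying Markov's inequality to $W$ gives the two bounds.

For the restarts, (2) shows that $\epsilon_T$ is nonincreasing in $T$ and that $\epsilon_T\le2\epsilon_{4T}$. Let $I$ be least with $4^I\ge T$. Then $\sum_{i\le I}4^i\epsilon_{4^i}\le2\cdot4^I\epsilon_{4^I}\le8T\epsilon_T$. Summing (9) over the runs gives an inequality of the same form, with $W$ replaced by a weighted average. $\square$

**Proof of Corollary 1.** Let $0<\epsilon<\epsilon_T(\delta)$, $M=M(\epsilon)$ and $y=\epsilon\sqrt T$. The inequality in (2) fails at $\epsilon$. We use Lemma 1 and the fact that $M\log(1+u/M)$ increases with $M$ for each $u>0$.

First, $M(M+\log(1/\delta))>y^2$. So either $y\le\log(1/\delta)$ or $M>y/2$. In the latter case $\gamma_T\ge\frac y4\log(1+y)$, which implies $y\le C(1+\gamma_T/\log(2+\gamma_T))$.

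Second, suppose $k$ is $L$-Lipschitz and $y\ge1$. Then $N(\epsilon)\le\lceil dL/\epsilon\rceil^d$ gives $\log(eN(\epsilon)/\delta)\le\Lambda$. Hence $M>y^2/\Lambda$, and
$$\gamma_t\ge\frac{y^2}{2\Lambda}\log\Big(1+\frac{t\Lambda}{2T}\Big).$$
Letting $\epsilon$ increase to $\epsilon_T(\delta)$ proves (3) and (4). $\square$

## Appendix B Proofs of the Lower Bounds

**Proof of Lemma 4.** Suppose first that $D<544$. Take $\mathcal V=\{\pm e_1\}$. For small $c_0$ we have $Ta^2\le1/4$. The laws of the history under the two values of $\theta$ then have KL divergence at most $1/2$, and so total variation distance at most $1/2$. Thus $\mathbb E\,s_t\langle v_t,\theta\rangle\le1/2$, which suffices. From now on let $D\ge544$.

*Construction.* Take a prime $p$, an integer $r$ with $16\le r\le p$, and an integer $\ell\ge1$. Consider the $pr$ unit vectors
$$u_{(n_1,n_2)}=p^{-1/2}\big(e^{2\pi i(n_1s^2+n_2s)/p}\big)_{s\in\mathbb Z_p}\in\mathbb C^p=\mathbb R^{2p},\qquad0\le n_1<r,\ \ 0\le n_2<p.$$
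Distinct vectors with equal $n_1$ are orthogonal. For unequal $n_1$, the complex inner product is $1/p$ times a quadratic Gauss sum, which has modulus $\sqrt p$. So the real inner products of distinct vectors are at most $p^{-1/2}$ in absolute value.

Let $\mathcal V$ consist of all vectors $\ell^{-1/2}(u_{z_1},\dots,u_{z_\ell})$. We show that the conclusion of the lemma holds whenever
$$Ta^2\le\tfrac14\ell^2p\log r.\tag{10}$$

*One block.* Fix a block $j$ and all other blocks of $\theta$. Let $P_z$ be the law of the history when block $j$ of $\theta$ has index $z$. Let $P_\circ$ be the law when that block is replaced by zero. Let $E_z$ be the event that the learner uses index $z$ in block $j$ more than $T/p$ times. Fewer than $p$ of these events can occur together, so the average $\bar Q$ of $P_\circ(E_z)$ over $z$ is at most $1/r$.

Stop the history when the learner chooses $z$ for the $(\lfloor T/p\rfloor+1)$-st time, before that observation, or else at time $T$. The stopped history determines $E_z$. A round using $z$ contributes at most $a^2/(2\ell^2)$ to the KL divergence between $P_z$ and $P_\circ$. Any other round contributes at most $a^2/(2\ell^2p)$. So the stopped divergence is at most $Ta^2/(\ell^2p)\le\frac14\log r$.

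Let $\bar P$ be the average of $P_z(E_z)$. Data processing and convexity of the binary divergence give
$$\bar P\log r-\log2\le\mathrm{kl}(\bar P,\bar Q)\le\tfrac14\log r .$$
Since $r\ge16$, we get $\bar P\le1/2$. The expected fraction of rounds with the correct index in block $j$ is thus at most $1/2+1/17$.

If a fraction $q$ of the blocks of $v_t$ is wrong, then $s_t\langle v_t,\theta\rangle\le1-q(1-p^{-1/2})$. The expected regret is therefore at least
$$Ta\,(1/2-1/17)(1-17^{-1/2})\ge Ta/4 .$$

*Parameters.* It remains to arrange $2p\ell\le D$, $(pr)^\ell\le N$ and $\ell^2p\log r\ge cH(D,N)$. The primes below exist by Bertrand's postulate.

If $N\le D^2$, take $\ell=1$, $p\in[D/32,D/16]$ and $r=\min\{p,\lfloor N/p\rfloor\}\ge16$. Then $\lfloor N/p\rfloor\ge eN/D$ and $\log p\ge c\log(eD)$. Hence $\log r\ge c\log(eN/D)$, as required.

If $N>D^2$, let $\ell$ be the largest integer in $[1,D/68]$ with $2\ell\log(D/\ell)\le\log N$. Take $r=p\in[D/(4\ell),D/(2\ell)]$. The two size constraints hold, and $\ell p\ge D/4$. By maximality, either $\ell\ge D/136$ or $\log N\le4\ell\log(4p)$. In both cases $\ell\log p\ge c\min\{D,\log N\}$. $\square$

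We now place these vectors on a given domain.

**Lemma 5.** *Let $\rho$ be a continuous pseudometric on $X$, and let $0<\epsilon\le1$. Suppose $X$ contains $N$ points at mutual distance at least $\epsilon$, and let $1\le D<N$. There is a kernel $k'\le1$ whose feature map is $1$-Lipschitz for $\rho$ and vanishes outside the $\epsilon/2$-balls around these points, such that for all $t$ and $T$,*
$$\gamma_t(k')\le\frac D2\log\Big(1+\frac{t\epsilon^2}{16D}\Big),\qquad\mathcal R_T(k')\ge c\min\Big\{T\epsilon,\sqrt{TH(D,N)}\Big\}.$$

*Proof.* Assign the vectors $v\in\mathcal V$ to distinct points $x_v$ among the $N$. With $\chi(u)=(1-u^2)_+^2$, put
$$\psi(x)=\frac\epsilon4\sum_{v\in\mathcal V}\chi\big(2\rho(x,x_v)/\epsilon\big)\,v,\qquad k'(x,x')=\langle\psi(x),\psi(x')\rangle .$$
At most one summand is nonzero at any point. Each summand is $1$-Lipschitz, because $\chi$ is $2$-Lipschitz. If $x$ and $x'$ lie in the balls of distinct $v$ and $v'$, then
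$$\|\psi(x)-\psi(x')\|\le\big(\epsilon/2-\rho(x,x_v)\big)+\big(\epsilon/2-\rho(x',x_{v'})\big)\le\rho(x,x').\tag{11}$$
So $\psi$ is $1$-Lipschitz.

A Gram matrix of $t$ points has rank at most $D$ and trace at most $t\epsilon^2/16$. Concavity of the logarithm gives the bound on $\gamma_t$.

Finally, take $a=\min\{\epsilon/4,c_0\sqrt{H(D,N)/T}\}$ and $f=(4a/\epsilon)\langle\theta,\psi\rangle$. This function has norm at most one and maximum $a$, and every query has the form allowed in Lemma 4. $\square$

**Proof of Theorem 2.** If $\epsilon_T(1)=0$, take $k'=0$. Otherwise put $\epsilon=\epsilon_T(1)/2$, $D=M(\epsilon)$ and $N=N(\epsilon)$. Then $H(D,N)>T\epsilon^2$, so $1\le D<N$ and $\epsilon<1$.

Let $\rho(x,x')=\|\phi(x)-\phi(x')\|$. A maximal $\epsilon$-separated set is an $\epsilon$-net, so it contains an $\epsilon$-optimal point of every $f$ in the unit ball. It therefore has at least $N$ points. Apply Lemma 5, and compare its bound on $\gamma_t(k')$ with Lemma 1. $\square$

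**Proof of Theorem 3.**

(a) For the upper bound, use (3) if $h=\gamma/\log\gamma$. Otherwise $d\le T$, so $\Lambda=\Theta(h)$ at $\delta=1$, and (4) with $t=T$ applies.

For the lower bound, note that $e\le h\le\gamma$. Put $D=\lfloor\gamma/\log h\rfloor\ge h/2$ and $\epsilon=\sqrt{Dh/T}\le T^{-3/10}$. The lattice $\epsilon\mathbb Z^d$ has $N\ge T^{3d/10}$ points in the cube. Thus $\log(N/D)\ge(d\log T)/10$ and $H(D,N)\ge Dh/10$. Apply Lemma 5 with the Euclidean distance. The resulting kernel is $1$-Lipschitz, has $\gamma_T\le\frac D2\log(1+h)\le\gamma$, and has $\mathcal R_T\ge c\sqrt{TDh}$.

(b) Here $M(\epsilon)\le D$ and $N(\epsilon)\le K$, so $T\epsilon_T(1)\le\sqrt{TH(D,K)}$. Together with $R_T\le2T$, Theorem 1 gives the upper bound. Lemma 4 with $a=\min\{1,c_0\sqrt{H(D,K)/T}\}$ gives the lower bound.

(c) In this part and the next, constants may depend on $\alpha$. Put $b=2\alpha/(1-\alpha)$, so that $\alpha=b/(b+2)$. Since $d$ is an integer greater than $b$, we have $d-b\ge cd$.

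For $j\ge j_0(\alpha)$, take the points of $2^{-j}\mathbb Z^d\cap[0,1]^d$ whose first coordinate lies in $[1/j,\,1/j+1/(2j^2)]$. There are $N_j\ge2^{jd}/(4j^2)$ of them. With $D_j=\lfloor2^{jb}\rfloor$ and $j_0$ large, $\log(N_j/D_j)\ge cjd$. Let $k_j$ be the kernel from Lemma 5 for these points, with the Euclidean distance, $\epsilon=2^{-j}$ and $D=D_j$. Set $k=\sum_jk_j$.

Slab $j$ is at distance at least $1/(2(j+1)^2)\ge2^{-j}$ from all later slabs. So any two centers are at least the sum of their radii apart. Hence $k\le1$, and the argument in (11) shows that $k$ is $1$-Lipschitz. Information gain is subadditive in the kernel, so
$$\gamma_t(k)\le\sum_j2^{jb}\log\big(1+t2^{-j(b+2)}\big)\le Ct^\alpha,$$
as one sees by splitting the sum at $2^{j(b+2)}=t$.

Given $T\ge(2d)^C$, let $j$ be least with $2^{j(b+2)}\ge T/(d\log T)$. For large $C$ we have $j\ge j_0$, $j\ge c\log T$ and $D_j\ge d\log T$. Therefore $H(D_j,N_j)\ge cD_j\,d\log T\ge cT4^{-j}$. The unit ball of $k$ contains that of $k_j$, so $\mathcal R_T(k)\ge cT2^{-j}$. This is the claim, since $1/(b+2)=(1-\alpha)/2$.

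(d) Now $b<1$. Let $g$ be the convolution of a smooth, even, nonnegative bump on $\mathbb R^2$ with itself, scaled so that $g(0)=1$ and its support lies in the open disc of radius $1/2$. Then $0\le g\le1$, and $\hat g$ is nonnegative and rapidly decreasing. For $j\ge j_0(\alpha)$ choose a prime $p=p_j\in[2^{jb},2^{jb+1}]$ with $p\ge17$. Using the vectors of Lemma 4 with $r=p$ and indices taken modulo $p$, define the periodic function
$$\kappa_j(x)=4^{-j}\sum_{n\in\mathbb Z^2}\langle u_n,u_{(0,0)}\rangle\,g(px-n).$$
Its Fourier coefficient at $\omega\in\mathbb Z^2$ is
$$\hat\kappa_j(\omega)=\frac{4^{-j}\,\hat g(\omega/p)}{2p}\,\#\{(s,\pm):\ \omega\equiv\pm(s^2,s)\bmod p\}\ge0 .$$
So $k(x,x')=\sum_j\kappa_j(x-x')$ is a stationary kernel bounded by one. The second derivatives of $\kappa_j$ are $O(4^{-j}p_j^2)$, which is summable because $b<1$. Hence $k$ is Lipschitz.

Hadamard's inequality in the Fourier basis gives $2\gamma_t(\kappa_j)\le\sum_\omega\log(1+t\hat\kappa_j(\omega))$. The count in $\hat\kappa_j$ is at most two, and it vanishes outside $2p$ residue classes. Using $\log(1+y)\le y^\beta/\beta$ for $\beta\in\{\alpha/2,1\}$ and the decay of $\hat g$, we get
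$$\gamma_t(\kappa_j)\le Cp_j\min\{y_j,y_j^{\alpha/2}\},\qquad y_j=t4^{-j}/p_j .$$
Splitting the sum over $j$ at $2^{j(b+2)}=t$ gives $\gamma_t(k)\le Ct^\alpha$.

Finally, let $j$ be least with $2^{j(b+2)}\ge T/\log T$. For large $T$, condition (10) holds with $\ell=1$, $r=p_j$ and $a=c2^{-j}$, for some $c\le1$. For $z\in\mathbb Z_p^2$, the function $f_z(x)=a4^j\kappa_j(x-z/p)$ has norm at most one and maximum $a$. It equals $a\,g(px-n)\langle u_n,u_z\rangle$, where $n$ is the lattice point nearest to $px$. The proof of Lemma 4 then gives $\mathcal R_T(k)\ge Ta/4$, as required. $\square$
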